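# Kernel PCA with Extra Components: Fast Rates without an Eigengap and the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded kernels and $n$ i.i.d. observations, Zwald, Bousquet and Blanchard obtained rates faster than $n^{-1/2}$ in two situations. One compares the sum of the $d$ largest Gram eigenvalues with $1+\alpha$ times its population value. The other bounds the excess reconstruction error of kernel PCA under an eigengap. We determine how far the first result can be improved, and show that the gap in the second can be dropped if the same factor is put on the dimension.

Let $k(x,x)\le1$, and let a procedure use $D=(1+\alpha)d$ dimensions to compete with the best $d$-dimensional subspace. For fixed $d<D$ and $n\to\infty$, the minimax expected excess error is equivalent to $d\log n/(\theta n)$, where $(e^\theta-1)/\theta=D/d$. Ordinary kernel PCA attains it. The optimal expected remainder in the eigenvalue bound has the same equivalent. If the eigenvalues of the squared kernel decay as $j^{-\gamma}$ with $\gamma>1$, or exponentially, then $\log n$ becomes $\gamma^{-1}\log n$ or $\log\log n$, with the same sharp constant. Without decay assumptions we also find the minimax risk up to absolute constants for all $n$, $d$ and $D\ge d$.

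## 1 Introduction

Kernel principal component analysis (KPCA) projects the data on the leading eigenvectors of the empirical covariance operator in feature space. Its quality is measured by the reconstruction error of a new point, in excess of that of the best $d$-dimensional subspace. For a bounded kernel, the expected excess and the bias of the sum of the first $d$ Gram eigenvalues are both $O(\sqrt{d/n})$ [14, 18].

Zwald, Bousquet and Blanchard [18] (see also [3]) improved this rate by two different concessions. Their Theorem 5 multiplies the population eigenvalue sum by $1+\alpha$. Their Theorem 7 bounds the excess risk with no such factor, but needs a gap between the $d$-th and $(d+1)$-th eigenvalues. In both, the rate depends on the spectrum of the integral operator of the squared kernel. Reiß and Wahl [12] later showed that a gap alone gives the rate $1/n$. These fast excess risk bounds deteriorate as the gap closes, and the worst-case rate remains $n^{-1/2}$.

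We ask whether the concession made for eigenvalues can take the place of the gap. It can, provided that the factor $1+\alpha$ multiplies the *number of components*. Write $R$ for the reconstruction error, $R_d^*$ for its minimum in dimension $d$, and $\hat V_D$ for the KPCA subspace of dimension $D$. A special case of our results is that, for every distribution and every measurable kernel with $k(x,x)\le1$ and separable feature space,

$$\mathbb E R(\hat V_{d+1})-R_d^*\le\frac{d(d+1)}{n}\bigl(2\log(1+n)+60\bigr).\tag{1}$$

The logarithm cannot be removed by any procedure. More precisely, we show that three worst-case quantities agree to first order, constant included: the remainder in the eigenvalue bound, the excess risk of KPCA with $(1+\alpha)d$ components, and the minimax excess risk in that dimension. This holds for fixed $d$ and $\alpha$ under every bound on the effective dimension that lets it grow to infinity.

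The main difficulty is the constant in the upper bound for KPCA. Comparing the empirical and optimal subspaces by uniform deviation bounds pays for deviations in both directions, and loses a constant factor. We use a uniform bound only for eigenvectors near the cut-off. Those further above it are stable, and a leave-one-out inequality handles them at no logarithmic cost.

Section 2 fixes the setting. Section 3 treats eigenvalue sums and Section 4 treats KPCA. Section 5 compares the results with earlier work. Appendix A contains the deviation inequality, and Appendix B the longer proofs.

## 2 Preliminaries

### 2.1 Kernel and Covariance Operators

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Let $k$ be a positive definite kernel with reproducing kernel Hilbert space $\mathcal H$, and put $\varphi_x=k(x,\cdot)$.

**Assumption 1.** The functions $k(x,\cdot)$ are measurable, $\mathcal H$ is separable, and $k(x,x)\le1$.

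This is the setting of [18], with the bound on the kernel scaled to one. If $\mathcal H$ has finite dimension we add orthogonal directions, so that it has subspaces of every dimension.

Put $C_x=\varphi_x\otimes\varphi_x$, $C=\mathbb EC_X$ and $C_n=n^{-1}\sum_iC_{X_i}$. Let $K_1$ and $K_2$ be the integral operators on $L_2(P)$ with kernels $k$ and $k^2$, and let $K_{1,n}=(k(X_i,X_j)/n)_{i,j}$. Eigenvalues $\lambda_j(\cdot)$ are listed in non-increasing order and padded with zeros.

For any square-integrable feature map $\Phi$, the operator $\mathbb E[\Phi(X)\otimes\Phi(X)]$ has the same nonzero eigenvalues as the integral operator with kernel $\langle\Phi(x),\Phi(y)\rangle$ [18, Theorem 1]. In particular $\lambda_j(K_1)=\lambda_j(C)$ and $\lambda_j(K_{1,n})=\lambda_j(C_n)$.

For self-adjoint operators we write $\langle A,B\rangle=\operatorname{tr}AB$. For real $r\ge0$, let $\mathcal G_r=\{G:0\preceq G\preceq I,\ \operatorname{tr}G\le r\}$. Fan's principle states that $\max_{G\in\mathcal G_r}\langle G,A\rangle=\sum_{j\le r}\lambda_j(A)$ when $r$ is an integer and $A$ is positive and trace-class. With $\Pi_V$ the orthogonal projector on $V$,

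$$R(V)=\mathbb E\|\varphi_X-\Pi_V\varphi_X\|^2=\operatorname{tr}C-\langle\Pi_V,C\rangle,\qquad R_d^*=\sum_{j>d}\lambda_j(K_1).$$

### 2.2 Spectral Classes

As in [18], complexity is measured through $K_2$. Define the effective dimension

$$N_P(t)=\sum_j\min\{1,t\lambda_j(K_2)\}=\min_{h\ge0}\Bigl\{h+t\sum_{j>h}\lambda_j(K_2)\Bigr\}.$$

A *profile* is a non-decreasing concave function $N:[0,\infty)\to[0,\infty)$ with $N(t)\le t$. Every profile satisfies

$$N(st)\ge\min\{1,s\}\,N(t)\qquad(s,t\ge0).\tag{2}$$

Let $\mathcal P(N)$ be the class of pairs $(k,P)$ that satisfy Assumption 1 and $N_P\le N$. Since $\operatorname{tr}K_2\le1$, the function $N_P$ is itself a profile, and the profile $N(t)=t$ imposes no restriction.

### 2.3 The Rate and Basic Facts

Given integers $n,d\ge1$, a number $\alpha>0$ and a profile $N$, define $D$, $\kappa$, $\theta=\theta(\alpha)>0$ and $\Lambda$ by

$$D=(1+\alpha)d,\qquad\kappa=1+\frac1\alpha,\qquad\frac{e^\theta-1}{\theta}=1+\alpha,\qquad\Lambda=\frac1\theta\log\Bigl(1+\frac{N(n\alpha\theta)}D\Bigr).$$

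Our bounds have leading term $d\Lambda/n$ and error terms of order $d\kappa/n$. We will use

$$\log(1+\alpha)\le\theta\le2\log(1+\alpha),\qquad1\le\kappa\theta\le\theta+2,\qquad\theta(s\alpha)\ge s\theta(\alpha)\quad(0<s\le1).\tag{3}$$

The first statement follows from $e^{\theta/2}\le(e^\theta-1)/\theta\le e^\theta$. The second then follows from $1/\kappa\le\log(1+\alpha)\le\alpha$. The third holds because $\theta(\cdot)$ is the inverse of a convex increasing function vanishing at zero.

Throughout, $c$ is a sufficiently large absolute constant, and $\asymp$ denotes equality up to absolute constant factors.

## 3 Results on Eigenvalues of Gram Matrices

Theorem 5 of [18] bounds

$$\Delta_n=\sum_{j\le d}\lambda_j(K_{1,n})-(1+\alpha)\sum_{j\le d}\lambda_j(K_1)$$

by a confidence term plus

$$704\,\kappa\,\inf_{h\ge0}\Bigl\{\frac hn+2\sqrt{\frac dn\sum_{j>h}\lambda_j(K_2)}\Bigr\}.\tag{4}$$

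The best possible remainder in expectation over a class is $\mathcal B_n=\sup_{\mathcal P(N)}\mathbb E\Delta_n$. The next result shows that the spectrum of $K_2$ enters it only through a logarithm.

**Theorem 1.** Let $N$ be a profile, $n,d\ge1$ and $\alpha>0$. For every $(k,P)\in\mathcal P(N)$ and $x>0$, with probability at least $1-2e^{-x}$,

$$\Delta_n\le\frac{d\Lambda+\kappa(5d+3x)}n.$$

Moreover, for every $\eta\in(0,1]$,

$$\frac dn\Bigl((1-\eta)\Lambda-\frac{c\kappa}{\eta^2}\Bigr)\le\mathcal B_n\le\frac dn(\Lambda+11\kappa).$$

*Proof.* By Fan's principle, $\Delta_n\le\sup_{G\in\mathcal G_d}\langle G,C_n-(1+\alpha)C\rangle$. Apply Theorem A of Appendix A with $r=d$. By (3), $\log(1+N(n\alpha\theta)/d)\le\theta\Lambda+\theta$ and $1/\theta\le\kappa$. This gives both upper bounds. The lower bound is proved in Appendix B. ∎

## 4 Application to Kernel PCA

Let $V_d$ be spanned by $d$ leading eigenvectors of $C$. For integer $D$, let $\hat V_D$ be spanned by the first $D$ eigenvectors of $C_n$, with ties broken in any measurable way.

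### 4.1 A Fast Rate without a Gap

The following deterministic fact turns extra dimensions into a multiplicative margin.

**Lemma 1.** If $D=(1+\alpha)d$ is an integer, there are projectors $A,B\in\mathcal G_D$ such that

$$R(\hat V_D)-R_d^*=\langle A-B,C\rangle,\qquad\langle B,C_n\rangle\ge(1+\alpha)\langle A,C_n\rangle.$$

*Proof.* Let $W=V_d+\hat V_D$, $A=\Pi_W-\Pi_{\hat V_D}$ and $B=\Pi_W-\Pi_{V_d}$. These are projectors of rank at most $d$ and $D$, and the identity is immediate. The range of $A$ is orthogonal to $\hat V_D$, so $\langle A,C_n\rangle\le d\lambda_D(C_n)$. By Fan's principle,

$$\langle B-A,C_n\rangle\ge\sum_{d<j\le D}\lambda_j(C_n)\ge\alpha d\,\lambda_D(C_n).\qquad∎$$

**Theorem 2.** Let $(k,P)\in\mathcal P(N)$ and let $D$ be an integer with $d<D\le2d$. For every $x>0$, with probability at least $1-4e^{-x}$,

$$R(\hat V_D)-R_d^*\le\frac{18d\Lambda+\kappa(72d+27x)}n.$$

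*Proof.* Apply Theorem A with both signs, with $r=D$, and with $\alpha/3$ in place of $\alpha$. By (3), its remainder is at most $\rho=3(2d\Lambda+8d\kappa+3\kappa x)/n$. Since $\alpha\le1$, we have $1+\alpha/3\le(1+\alpha)(1-\alpha/3)$. Lemma 1 then gives

$$(1+\tfrac\alpha3)\langle A,C\rangle\le(1+\alpha)\bigl(\langle A,C_n\rangle+\rho\bigr)\le\langle B,C_n\rangle+2\rho\le(1+\tfrac\alpha3)\langle B,C\rangle+3\rho.$$

Hence $\langle A-B,C\rangle\le3\rho$. ∎

### 4.2 The Exact Constant

To cover every $\alpha>0$ we allow non-integer $D$. A *procedure of dimension $D$* is a possibly randomized subspace $V$ with $\mathbb E[\dim V\mid X_1,\dots,X_n]\le D$. It may use the kernel and the profile, and need not lie in the span of the data. For non-integer $D$, KPCA keeps $\lfloor D\rfloor$ eigenvectors, and keeps the next one with probability $D-\lfloor D\rfloor$. Define

$$\mathcal U_n=\sup_{\mathcal P(N)}\bigl(\mathbb ER(\hat V_D)-R_d^*\bigr),\qquad\mathcal M_n=\sup_k\ \inf_V\ \sup_{P:(k,P)\in\mathcal P(N)}\bigl(\mathbb ER(V)-R_d^*\bigr),$$

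where the infimum is over procedures of dimension $D$. Then $\mathcal M_n\le\mathcal U_n$, and both are non-increasing in $D$.

The sharp upper bound rests on a stability property. It bounds the part of a new point that is captured by the old eigenvectors in terms of the updated eigenvectors. Let $q(u)=(1-1/u)^2$ for $u>1$, and $q(u)=0$ otherwise.

**Lemma 2.** Let $S$ be a positive operator of finite rank, let $\|y\|\le1$, and let $S'=S+y\otimes y$ have orthonormal eigenvectors $v_j'$ with eigenvalues $\sigma_j'$. For $t\ge0$, let $\Pi_t$ be the spectral projector of $S$ on $(t,\infty)$. Then

$$\|\Pi_ty\|^2\ge\sum_jq(\sigma_j'-t)\langle y,v_j'\rangle^2.$$

*Proof.* Let $Q=I-\Pi_t$ and fix $j$ with $\sigma_j'>t+1$. The eigenvalue equation reads $(\sigma_j'-S)v_j'=\langle y,v_j'\rangle y$. On the range of $Q$ we have $S\preceq tI$, so $\sigma_j'-S$ is invertible there and $Qv_j'=\langle y,v_j'\rangle(\sigma_j'-S)^{-1}Qy$. Consequently

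$$\langle\Pi_ty,v_j'\rangle=\langle y,v_j'\rangle\bigl(1-\langle Qy,(\sigma_j'-S)^{-1}Qy\rangle\bigr).$$

The last inner product lies in $[0,1/(\sigma_j'-t)]$. Bessel's inequality for $\Pi_ty$ completes the proof. ∎

Our main theorem is the following.

**Theorem 3.** For every profile $N$, all $n,d\ge1$, $\alpha>0$ and $\eta\in(0,1]$,

$$\frac dn\Bigl((1-\eta)\Lambda-\frac{c\kappa}{\eta^2}\Bigr)\le\mathcal M_n\le\mathcal U_n\le\frac dn\Bigl((1+\eta)\Lambda+\frac{60\kappa}\eta\Bigr).$$

Taking $N(t)=t$, $\alpha=1/d$ and $\eta=1$ gives (1). By Theorems 1 and 3, the quantities $\mathcal B_n$, $\mathcal M_n$ and $\mathcal U_n$ are all equivalent to $d\Lambda/n$ along any sequence of parameters with $\Lambda/\kappa\to\infty$. The simplest case is the following.

**Corollary 1.** Fix $d$, $\alpha>0$ and an unbounded profile $N$. As $n\to\infty$,

$$\mathcal B_n\sim\mathcal M_n\sim\mathcal U_n\sim\frac d\theta\,\frac{\log N(n)}n.$$

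In contrast, with $D=d$ one has $\liminf\sqrt n\,\mathcal M_n>0$ on the same class.

The corollary settles the two examples of spectral decay considered in [18]. In the table, $d$, $\alpha$, $A>0$ and $\gamma$ are fixed.

| Condition on $\lambda_j(K_2)$ | Order of (4) | Equivalent of $\mathcal B_n$, $\mathcal M_n$, $\mathcal U_n$ |
|---|---|---|
| none | $n^{-1/2}$ | $d\log n/(\theta n)$ |
| at most $Aj^{-\gamma}$, $\gamma>1$ | $n^{-\gamma/(1+\gamma)}$ | $d\log n/(\gamma\theta n)$ |
| at most $Ae^{-\gamma j}$, $\gamma>0$ | $\log n/n$ | $d\log\log n/(\theta n)$ |

Indeed, the polynomial class lies between two classes with profiles of the form $\min\{t,A't^{1/\gamma}\}$. One inclusion follows by comparing the sum $N_P(t)$ with an integral, and the other from $N_P(1/\lambda_j(K_2))\ge j$. The same argument applies to the exponential class with the profiles $\min\{t,A'\log(1+t)\}$.

For example, when two components compete with the best single one and no decay is assumed, $\theta\approx1.256$. The minimax risk is then asymptotically about $0.796\log n/n$.

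### 4.3 All Sample Sizes and Dimensions

Without decay assumptions we can describe the whole passage from the slow rate to the rate $d/n$.

**Theorem 4.** Let $N(t)=t$. For all $n,d\ge1$ and $D\ge d$,

$$\mathcal M_n\asymp\mathcal U_n\asymp\min\Biggl\{1,\ \sqrt{\frac dn},\ \frac dn\Biggl(1+\frac{\log\bigl(e+\frac nd(1-\frac dD)^2\bigr)}{\log(D/d)}\Biggr)\Biggr\},$$

where the last entry is infinite if $D=d$.

For $n\ge d$, extra components therefore begin to improve the order of the risk when their number is large compared with $d\sqrt{d/n}$. For fixed $d$, the rate $O(1/n)$ is attainable exactly when $D$ grows at least as a positive power of $n$.

**Remark.** All the lower bounds use one fixed diagonal kernel. When $N(t)=t$ they also hold for the Gaussian kernel on $\mathbb R$ with any fixed bandwidth, as shown at the end of Appendix B.

## 5 Discussion

The closest excess risk bounds compare subspaces of equal dimension. Proposition 2.2 of [12] bounds the excess risk by the minimum of $\sqrt{2d}\,\|C_n-C\|_{\rm HS}$ and $2\|C_n-C\|_{\rm HS}^2/(\lambda_d-\lambda_{d+1})$. The finer results of that paper assume sub-Gaussian features. It also notes that the $1/n$ asymptotics cannot be uniform in the covariance. Recent perturbation bounds for kernel matrices [15] require a gap between eigenvalue blocks. The order $\sqrt{d/n}$ at $D=d$ in Theorem 4 is not new in substance: it corresponds to the known optimal regret of online PCA [11].

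Other gap-free results bound the reconstruction error by a constant multiple of a tail sum of eigenvalues or of a regularized version of it [10, 12, 13]. A few extra components cannot compensate for such a factor when the tail is long. Our bounds have constant one in front of $R_d^*$.

Using more directions than the target rank is a familiar idea. It is standard in randomized linear algebra [6], and gap-free analyses of streaming PCA [1] relax the comparison of eigenspaces in a related way. Haas, Meier, Nakatsukasa and Park [5] bound the angles between a population subspace and a larger sample subspace, with a wider spectral separation in place of the adjacent gap. We assume no separation. To our knowledge, neither the minimax rate of the reconstruction error with extra components nor its constant was known.

Theorem A builds on existing matrix Chernoff bounds. The function $(e^\theta-1)/\theta$ appears in Tropp's bound for the largest eigenvalue [16]. Huang [8] extended such bounds to partial sums of eigenvalues, with a term depending on the ambient dimension. Removing that dimension by subtracting a linear term is an idea of Hsu, Kakade and Zhang [7]. We combine these ideas with the majorization argument of Bapat and Sunder [2] to reach the effective dimension of $K_2$.

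Lemma 2 starts from the classical eigenvector formula for a rank-one update [4]. The change of measure in the lower bound is the one used for converses in channel coding [17].

## 6 Conclusion

Over the classes considered here, a factor $1+\alpha$ on the eigenvalue sum and a factor $1+\alpha$ on the dimension give the same worst-case remainder to first order. This identifies the limit of the relative eigenvalue bound of [18]. It also shows that KPCA needs neither a gap nor any modification to be asymptotically minimax once it has extra components.

The sharp constant for KPCA is proved in expectation, and Theorem 2 has a larger one. We have not determined the constant when $\Lambda/\kappa$ stays bounded, and we have treated only uncentered KPCA.

## A A Uniform Relative Deviation Inequality

We use the following consequence of Lieb's concavity theorem [16, Corollary 3.3]. If $H$ is a fixed and $Z$ a bounded random symmetric matrix, then

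$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp\bigl(H+\log\mathbb Ee^Z\bigr).\tag{5}$$

**Theorem A.** Let $(k,P)\in\mathcal P(N)$, $\alpha>0$, $r\ge1$ and $x>0$, and put $\nu=N(n\alpha\theta)$. For either fixed sign, with probability at least $1-2e^{-x}$, every $G\in\mathcal G_r$ satisfies

$$\pm\langle G,C_n-C\rangle\le\alpha\langle G,C\rangle+\frac{r\log(1+\nu/r)+4r+3x}{n\theta}.$$

Consequently,

$$\mathbb E\sup_{G\in\mathcal G_r}\langle G,C_n-(1+\alpha)C\rangle\le\frac r{n\theta}\bigl(\log(1+\nu/r)+10\bigr).\tag{6}$$

*Proof.* Put $\phi=e^\theta-1-\theta=\alpha\theta$ and $\Sigma=\mathbb EC_X^2=\mathbb E[k(X,X)C_X]\preceq C$.

*Step 1: comparison of $\Sigma$ with $K_2$.* The operator $\Sigma$ has the same nonzero eigenvalues as the integral operator $T$ with kernel $\|\varphi_x\|k(x,y)\|\varphi_y\|$. Take an orthonormal basis $(e_i)$ of $\mathcal H$. Let $U_i$ be multiplication by $\langle\varphi_x,e_i\rangle/\|\varphi_x\|$ on $L_2(P)$, with $0/0=0$. Then $K_2=\sum_iU_iTU_i$ and $\sum_iU_i^2\preceq I$.

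If $\Pi$ is a projector of rank $h$ on $L_2(P)$, then $\sum_iU_i\Pi U_i\in\mathcal G_h$. Fan's principle gives $\sum_{j\le h}\lambda_j(K_2)\le\sum_{j\le h}\lambda_j(\Sigma)$. Both operators have trace $\mathbb Ek(X,X)^2$, so the reverse inequality holds for the tails. Hence, for some $h$, the projector $Q$ orthogonal to $h$ leading eigenvectors of $\Sigma$ satisfies

$$h+n\phi\langle Q,\Sigma\rangle\le\nu.\tag{7}$$

*Step 2: reduction to finite dimension.* Let

$$Y=\pm n\theta(C_n-C)-n\phi\Sigma,\qquad Z=\sup_{G\in\mathcal G_r}\langle G,Y\rangle.$$

Since $\Sigma\preceq C$, it suffices to prove $Z\le r\log(1+\nu/r)+4r+3x$ with the stated probability.

Complete the $h$ eigenvectors to an orthonormal basis, and compress all operators to the span of its first $m>h$ vectors. The compressed $C_x$ still have rank at most one and norm at most one. The relations $\mathbb EC_X^2\preceq\Sigma$ and (7) remain true. The compressed suprema increase to $Z$ as $m\to\infty$. So we may work in $\mathbb R^m$, using only these properties.

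*Step 3: two exponential bounds.* For a symmetric matrix $A$, let $\Gamma(A)$ act on the full exterior algebra of $\mathbb R^m$ by

$$\Gamma(A)(v_1\wedge\dots\wedge v_l)=\sum_iv_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_l.$$

The map $\Gamma$ is linear, and the eigenvalues of $\Gamma(A)$ are the $2^m$ subset sums of the eigenvalues of $A$. Thus $\Gamma$ preserves order and $\operatorname{tr}e^{\Gamma(A)}=\det(I+e^A)$. Because $C_x$ has rank at most one, $0\preceq\Gamma(C_x)\preceq I$ and $\Gamma(C_x)^2=\Gamma(C_x^2)$.

From $e^{\theta u}\le1+\theta u+\phi u^2$ for $|u|\le1$ and $\log u\le u-1$ we obtain

$$\log\mathbb Ee^{\pm\theta\Gamma(C_X)}\preceq\Gamma(\pm\theta C+\phi\Sigma).$$

Apply (5) once for each observation, and use the monotonicity of the trace exponential. This gives $\mathbb E\operatorname{tr}e^{\Gamma(Y+tI)}\le(1+e^t)^m$ for every real $t$. Let $y_1\ge\dots\ge y_m$ be the eigenvalues of $Y$. For $p\in(0,1/2]$, take $e^t=p/(1-p)$. Then

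$$\mathbb E\exp\sum_j\psi(y_j)\le1,\qquad\text{where }\psi(y)=\log(1-p+pe^y).$$

The variable $\langle Q,C_X\rangle$ lies in $[0,1]$ and has second moment at most $\langle Q,\Sigma\rangle$. The same scalar inequality therefore gives $\mathbb Ee^{-\langle Q,Y\rangle}\le e^{2n\phi\langle Q,\Sigma\rangle}$. By Markov's inequality, with probability at least $1-2e^{-x}$,

$$\sum_j\psi(y_j)\le x,\qquad-\langle Q,Y\rangle\le2n\phi\langle Q,\Sigma\rangle+x.\tag{8}$$

*Step 4: conclusion.* Write $Z=\sum_jg_jy_j$ with $g_j\in[0,1]$, $\sum_jg_j\le r$, and $g_j=0$ whenever $y_j\le0$. The function $\psi(y)$ is bounded below by each of $y+\log p$, $py$ and $-2p$. Give weight $g_j$ to the first bound. Give weight $1-g_j$ to the second if $j\le m-h$, and to the third otherwise. This yields

$$\psi(y_j)\ge g_j\bigl((1-p)y_j+\log p\bigr)+\begin{cases}py_j,&j\le m-h,\\-2p,&j>m-h.\end{cases}$$

Since $Q$ has rank $m-h$, we have $\sum_{j\le m-h}y_j\ge\langle Q,Y\rangle$. Summing over $j$ and using (7) and (8),

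$$(1-p)Z\le r\log(1/p)+2p\nu+(1+p)x.$$

Take $p=r/(2r+2\nu)$. Then $2p\nu\le r$, and $\log(1/p)/(1-p)\le\log(1/p)+1$. Therefore

$$Z\le r\log(1+\nu/r)+(3+\log2)r+3x.$$

Finally, (6) follows by integration, since $3\int_0^\infty\min\{1,2e^{-x}\}\,dx\le6\le6r$. ∎

## B Proofs

**Proof of the upper bound in Theorem 3.** Set

$$\zeta=\frac\eta4,\qquad\alpha'=(1-\zeta)\alpha,\qquad\beta=\frac1{1+\alpha'},\qquad\kappa'=\frac1{1-\beta}\le\frac43\kappa,\qquad w=\frac{3\kappa\kappa'}\zeta.$$

Let $(\sigma_j,v_j)$ be the ordered eigenpairs of $S=nC_n$. Put $j_0=\lfloor D\rfloor+1$, $\tau=\sigma_{j_0}$ and $u_j=\sigma_j-\tau$.

The KPCA projector, averaged over its randomization, is $\hat G=\sum_jg_jv_j\otimes v_j$. Here $g_j=1$ for $j<j_0$, $g_{j_0}=D-\lfloor D\rfloor$, and $g_j=0$ for $j>j_0$. With $\Pi_t$ as in Lemma 2, define

$$F=\frac1w\int_0^w\Pi_{\tau+t}\,dt=\sum_jf_jv_j\otimes v_j,\qquad f_j=\frac1w\int_0^w\mathbf 1\{u_j>t\}\,dt.$$

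Since $f_j=0$ for $j\ge j_0$, we have $\hat G-F\in\mathcal G_D$. We bound the variance captured by $F$ and by $\hat G-F$ separately.

*The part $F$.* Let $X_{n+1}$ be a further independent observation, $y=\varphi_{X_{n+1}}$, $S'=S+y\otimes y$ and $\tau'=\sigma'_{j_0}$. Weyl's inequalities give $\sigma_j'\ge\sigma_j$ and $\tau\le\tau'\le\tau+1$. By Lemma 2,

$$\langle y,Fy\rangle\ge\frac1w\int_0^w\|\Pi_{\tau'+t}y\|^2dt\ge\langle y,F'y\rangle,\qquad F'=\frac1w\int_0^wq\bigl(S'-(\tau'+t)I\bigr)dt.$$

The operator $F'$ is a symmetric function of the $n+1$ observations. Hence

$$\mathbb E\langle F,C\rangle\ge\frac{\mathbb E\langle F',S'\rangle}{n+1}.$$

The function $q$ is non-decreasing, $\sigma_j'-\tau'\ge u_j-1$, and $q(s-1)\ge1-3/s$ for $s\ge3$. It follows that $\langle F',S'\rangle\ge\sum_j\sigma_j\tilde f_j$, where

$$\tilde f_j=\frac1w\int_0^w\mathbf 1\{u_j-t>3\}\Bigl(1-\frac3{u_j-t}\Bigr)dt.$$

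As $\sum_j\sigma_j\le n$, we conclude that

$$n\,\mathbb E\langle F,C\rangle\ge\mathbb E\sum_j\sigma_j\tilde f_j-1.\tag{9}$$

*The part $\hat G-F$.* Apply (6) with $r=D$ and with $\alpha'$ in place of $\alpha$. We have $\beta D\le d/(1-\zeta)$, $(1-\zeta)\theta\le\theta(\alpha')\le\theta$ and $(1-\zeta)^{-2}\le1+\eta$. Therefore

$$n\,\mathbb E\langle\hat G-F,C\rangle\ge\beta\,\mathbb E\sum_j\sigma_j(g_j-f_j)-(1+\eta)d(\Lambda+10\kappa).\tag{10}$$

*The combined weights.* In the sum of (9) and (10), $\sigma_j$ has weight $\omega_j=\tilde f_j+\beta(g_j-f_j)\ge0$. For $j\ge j_0$ this equals $\beta g_j$. For $j<j_0$,

$$\omega_j=\frac1w\int_0^w\chi(u_j-t)\,dt,\qquad\chi(s)=\begin{cases}\beta,&s\le0,\\(1-3/s)_+,&s>0.\end{cases}$$

We have $\chi\ge\beta$ outside the interval $(0,3\kappa')$. So $\omega_j\ge\beta(1-3\kappa'/w)g_j$ for all $j$, and

$$\sum_j\omega_j\ge\beta\Bigl(1-\frac\zeta\kappa\Bigr)D=d.$$

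Now let $j\le d$, so that $j<j_0$. If $u_j\ge2w$, then $1-\omega_j\le6/u_j$. If $u_j<2w$, then $1-\omega_j\le1/\kappa'+3\kappa'/w$, and so $(1-\omega_j)u_j\le6\kappa/\zeta+6\kappa'$. In both cases $(1-\omega_j)u_j\le32\kappa/\eta$.

Since $\tau\ge0$, and $u_j\ge0$ whenever $\omega_j>0$,

$$\sum_j\sigma_j\omega_j=\tau\sum_j\omega_j+\sum_ju_j\omega_j\ge d\tau+\sum_{j\le d}u_j\omega_j\ge\sum_{j\le d}\sigma_j-\frac{32d\kappa}\eta.$$

Finally, $\mathbb E\sum_{j\le d}\sigma_j\ge n\langle\Pi_{V_d},C\rangle$ by Fan's principle. Adding (9) and (10) gives

$$n\bigl(\mathbb ER(\hat V_D)-R_d^*\bigr)\le(1+\eta)d(\Lambda+10\kappa)+\frac{32d\kappa}\eta+1\le d\Bigl((1+\eta)\Lambda+\frac{60\kappa}\eta\Bigr).\qquad∎$$

The lower bounds use the kernel $k_0(i,j)=\mathbf 1\{i=j\ge1\}$ on $\{0,1,2,\dots\}$. Symbol $0$ has feature zero and the other symbols have orthonormal features. The nonzero eigenvalues of both $K_1$ and $K_2$ are the positive masses among $P(i)$, $i\ge1$. The point mass at $0$ shows that $\mathcal M_n\ge0$ and $\mathcal B_n\ge0$.

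**Lemma 3.** Let $\ell>0$ and an integer $m\ge1$ satisfy

$$2dm\le N(n\alpha\theta/\ell),\qquad s:=\log m-\theta-\ell>0.$$

Put $v=16\kappa\theta\ell/s^2$. Then

$$\mathcal M_n\ge\frac{d\ell}{n\theta}\bigl(1-4e^{-s/4}-2v\bigr).\tag{11}$$

If $v\le1/4$, then also

$$\mathcal B_n\ge\frac dn\Bigl(\frac\ell\theta\bigl(1-6e^{-s/2}\bigr)-5\sqrt{\kappa\ell/\theta}\Bigr).\tag{12}$$

*Proof.* Let $b=\ell/(\theta-1+e^{-\theta})$ and $a=be^{-\theta}$. Then

$$b\theta-(b-a)=\ell,\quad b-(1+\alpha)a=\frac\ell\theta,\quad b-a\le\frac{2\ell}\theta,\quad a\le\frac\ell{\alpha\theta},\quad b\le\frac{2\kappa\ell}\theta.\tag{13}$$

The two identities follow from the definitions. The first inequality is equivalent to $\tanh(\theta/2)\le\theta/2$. Subtracting the second identity from it gives the bound on $a$. The bound on $b$ follows from $1-e^{-\theta}\ge1/\kappa$.

*The distributions.* Take $d$ disjoint blocks of $m$ nonzero symbols. A block is *spiked at $i$* if symbol $i$ has mass $b/n$ and its other symbols have mass $a/n$. It is *flat* if all its symbols have mass $\bar a/n$, where $\bar a=a+(b-a)/m$. The mass of the block is the same in both cases.

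Since $m\ge e^\theta$, any choice of spiked and flat blocks gives masses $p_i$ with

$$\sum_{i\ge1}\min\{1,tp_i\}\le2dm\min\{1,ta/n\}\le N(n/a)\min\{1,ta/n\}\le N(t).$$

Here we used (13) and (2). Taking $t$ small shows that $\sum_{i\ge1}p_i\le1$. Put the remaining mass on $0$. The resulting pairs $(k_0,P)$ belong to $\mathcal P(N)$.

*The likelihood ratio.* Let $T_i$ be the count of symbol $i$, let $T$ be the total count of its block, and let $\xi=\log(\bar a/a)\in[0,\theta]$. The likelihood ratio of "spiked at $i$" against "flat", with the other blocks unchanged, is $L_i=\exp(\theta T_i-\xi T)$.

When the block is spiked at $i$, $\log L_i$ is a sum of $n$ i.i.d. terms. From $a\xi\le\bar a-a\le\bar a\xi$ and $b-a\le b\theta$ we obtain

$$\mathbb E\log L_i=b\theta-m\bar a\xi\le\ell,\qquad\operatorname{Var}(\log L_i)\le b\theta^2+ma\xi^2\le2b\theta^2\le4\kappa\theta\ell.$$

By Chebyshev's inequality, under this law,

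$$\mathbb P\bigl(L_i>e^{\ell+s/2}\bigr)\le v.\tag{14}$$

*Proof of (11).* Spike the blocks at independent uniform positions $J_1,\dots,J_d$. For a procedure $V$, let $g_i$ be the conditional mean of $\|\Pi_V\varphi_i\|^2$ given the sample. Then $0\le g_i\le1$ and $\sum_ig_i\le D$. The excess risk, averaged over the positions, is at least

$$\frac1n\Bigl(db-Da-(b-a)\,\mathbb E\sum_{l\le d}g_{J_l}\Bigr).\tag{15}$$

The posterior probability of a spike at $i$ is $\pi_i=L_i/(m\bar L)$, where $\bar L$ is the average of the ratios over the block of $i$. For any $t>0$,

$$\mathbb E\sum_lg_{J_l}=\mathbb E\sum_ig_i\pi_i\le Dt+\mathbb E\sum_i\pi_i\mathbf 1\{\pi_i>t\}=Dt+d\,\mathbb P(\pi_{J_1}>t).$$

For the first block, $\bar L$ is the density of the marginal law of the sample with respect to the law obtained by making that block flat. Hence $\mathbb P(\bar L\le z)\le z$.

Take $z=e^{-s/4}$ and $t=z/(1+\alpha)$. If $\pi_{J_1}>t$ and $\bar L>z$, then $L_{J_1}>mtz\ge e^{\ell+s/2}$, because $1+\alpha\le e^\theta$. By (14), $\mathbb E\sum_lg_{J_l}\le d(2z+v)$. Inserting this and (13) in (15) proves (11).

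*Proof of (12).* Make all blocks flat. Fix a symbol $i$ in one of them and put $y=b-2\sqrt b$. If that block were spiked at $i$, the event $\{T_i\ge y,\ L_i\le e^{\ell+s/2}\}$ would have probability at least $1/2$, by Chebyshev's inequality and (14). Under the flat law, therefore,

$$p:=\mathbb P(T_i\ge y)\ge\tfrac12e^{-\ell-s/2}.$$

Let $T^*$ be the largest count in the block. Multinomial counts satisfy $\mathbb P(T_j\le t_j\text{ for all }j)\le\prod_j\mathbb P(T_j\le t_j)$ [9]. Thus

$$\delta:=\mathbb P(T^*<y)\le(1-p)^m\le\frac1{mp}\le2e^{-s/2}.$$

Since $T^*\ge T_i$, $\mathbb ET_i=\bar a$ and $\operatorname{Var}T_i\le b$,

$$\mathbb ET^*-\bar a\ge\mathbb E\bigl[(y-T_i)\mathbf 1\{T^*\ge y\}\bigr]\ge(y-\bar a)(1-\delta)-\sqrt b.$$

This gives $\mathbb ET^*\ge b-3\sqrt b-\delta(b-a)$.

The sum of the $d$ largest counts is at least the sum of the block maxima, so $\mathbb E\Delta_n\ge(d/n)(\mathbb ET^*-(1+\alpha)\bar a)$. Also $(1+\alpha)\bar a\le(1+\alpha)a+e^{-s}(b-a)$. Together with (13), these bounds give (12). ∎

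**Proof of the lower bounds in Theorems 1 and 3.** Both quantities are non-negative, so we may assume $\Lambda>c\kappa/\eta^2$. Then $L:=\theta\Lambda$ satisfies $L>c\kappa\theta/\eta^2\ge c/\eta^2$. Choose

$$\ell=(1-\eta/2)L,\qquad m=\Bigl\lfloor\frac{N(n\alpha\theta)}{2dL}\Bigr\rfloor.$$

Since $1\le\ell\le L$, (2) gives $2dm\le N(n\alpha\theta/\ell)$. Since $N(n\alpha\theta)=D(e^L-1)$, we have $m\ge e^L/(8L)$. Moreover $\theta\le\eta^2L/c$ and $\log(8L)\le3\sqrt L\le3\eta L/\sqrt c$. For large $c$ it follows that

$$s\ge\frac{\eta L}2-\log(8L)-\theta\ge\frac{\eta L}4,\qquad v\le\frac{256\kappa\theta}{\eta^2L}\le\frac14.$$

So Lemma 3 applies. Its main term is $\ell/\theta=(1-\eta/2)\Lambda$, and its error terms are controlled by

$$\Lambda v\le\frac{256\kappa}{\eta^2},\qquad\Lambda e^{-s/4}\le\frac{32\Lambda}{s^2}\le\frac{512\kappa}{\eta^2},\qquad5\sqrt{\kappa\Lambda}\le\frac{\eta\Lambda}2+\frac{13\kappa}\eta.$$

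Substitution in (11) and (12) proves both claims. ∎

We need one more consequence of Lemma 3. Take the absolute constants $m_0=\lceil e^{19}\rceil$ and $\ell_0=1/(4m_0)$. If $\alpha\le1$, then (3) gives $\alpha/2\le\theta\le2\alpha$ and $\kappa\theta\le4$. With $m=m_0$ and $\ell=\ell_0$ we get $s\ge16$, and the bracket in (11) exceeds $1/2$. Thus

$$\mathcal M_n\ge\frac{\ell_0d}{4n\alpha}\qquad\text{whenever }\alpha\le1\text{ and }N(2m_0n\alpha^2)\ge2m_0d.\tag{16}$$

**Proof of Corollary 1.** By (2), $N(n\alpha\theta)/N(n)$ is bounded above and away from zero. Hence $\theta\Lambda\sim\log N(n)\to\infty$. In Theorems 1 and 3, let $n\to\infty$ and then $\eta\to0$.

For $D=d$, choose $t_0$ with $N(2m_0t_0)\ge2m_0d$. For $n\ge t_0$, apply (16) with $\alpha=\sqrt{t_0/n}$, and use that $\mathcal M_n$ is non-increasing in $D$. ∎

**Proof of Theorem 4.** Suppose first that $D>d$, and put $z=n/(d\kappa^2)=(n/d)(1-d/D)^2$. Then $\theta\Lambda=\log(1+\kappa\theta z)$. Since $\max\{1,\theta\}\le\kappa\theta\le\theta+2$,

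$$\theta(\Lambda+\kappa)\asymp\log(e+z)+\theta.$$

By (3), the third entry of the minimum is therefore of order $d(\Lambda+\kappa)/n$.

*Upper bound.* The third entry comes from Theorem 3, and the first is trivial. The second follows from

$$R(\hat V_D)-R_d^*\le\langle\Pi_{V_d}-\Pi_{\hat V_d},C-C_n\rangle\le\sqrt{2d}\,\|C-C_n\|_{\rm HS}$$

and $\mathbb E\|C-C_n\|_{\rm HS}^2\le1/n$. These two bounds also cover $D=d$.

*Lower bound.* If $D>d$ and $\Lambda\ge16c\kappa$, Theorem 3 with $\eta=1/2$ gives $\mathcal M_n\ge d\Lambda/(4n)$, which suffices. In the remaining cases it is enough to bound $\mathcal M_n$ below by a constant times $\min\{1,\sqrt{d/n},d\kappa/n\}$. Here we set $\alpha=0$ and $\kappa=\infty$ when $D=d$.

Suppose that $\alpha\le1$ and $n\ge d$. By monotonicity in $D$, we may apply (16) with $\max\{\alpha,\sqrt{d/n}\}$ in place of $\alpha$. This gives the required bound, because $\kappa\le2/\alpha$.

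If $\alpha>1$ or $n<d$, a bound of order $\min\{1,d/n\}$ suffices. In each of $d$ blocks of $m$ symbols, give mass $\mu=1/(2\max\{n,d\})$ to one uniformly chosen symbol and no mass to the others. Put the remaining mass on $0$. Each chosen symbol is unobserved with probability at least $1/2$, and its position is then uniform given the sample. Any procedure therefore has average excess risk at least $\mu(d/2-D/m)$. Letting $m\to\infty$ gives $\mathcal M_n\ge\frac14\min\{1,d/n\}$. ∎

**Proof of the Remark.** When $N(t)=t$, the class imposes no constraint beyond Assumption 1. Split the mass of symbol $0$ equally among finitely many new symbols with orthonormal features, in the same way under every hypothesis. If each new mass is at most $a/n$, the proof of Lemma 3 is unchanged. In the last construction above, and in the trivial bound from the point mass at $0$, the change tends to zero with the new masses.

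Now place the finitely many symbols at points of $\mathbb R$ whose mutual distances tend to infinity. Their Gaussian Gram matrix tends to the identity. So, for any $\varepsilon>0$, their features are eventually within $\varepsilon$ of an orthonormal family. Replacing the features by that family changes each $C_x$ by at most $2\varepsilon$ in trace norm. Every reconstruction error and every eigenvalue sum then changes by at most $2\varepsilon$, uniformly over subspaces and samples. Letting $\varepsilon\to0$ transfers the lower bounds to the Gaussian kernel. ∎
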